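# Simple Bounds Make Smooth Nonconvex Optimization Harder For Second Order Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Retrospective and filter trust region methods try to save evaluations by using information that the basic method discards. We ask how much any such device can save on a very smooth nonconvex objective. The answer depends on the number $m$ of variables that carry simple bounds. We count the evaluations of $(f,\nabla f,\nabla^2f)$ needed, in the worst case over all dimensions, to bring the norm of the projected gradient below $\varepsilon$. The initial gap and the derivatives of orders $3,\dots,p+1$ are bounded, for a fixed $p\ge3$. When $m+1\le\varepsilon^{-1/2}$, a new trust region algorithm needs $O((m+1)^{1/5}\varepsilon^{-7/5})$ evaluations. This beats the order $\varepsilon^{-3/2}$ of cubic regularization whenever $m=o(\varepsilon^{-1/2})$. In contrast, with $O(1/\varepsilon)$ nonnegativity constraints every deterministic method needs $\Omega(\varepsilon^{-3/2})$ evaluations, for every $p$. With more bounds, the same lower bound holds for deterministic methods on cubic polynomials, and for randomized methods on smooth objectives. The exact dependence on $m$ below $1/\varepsilon$ is left open.

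**Key Words.** Bound constrained optimization, trust region method, evaluation complexity, lower bounds.

**AMS Classification.** 65K05, 90C30, 90C60.

**Abbreviated title.** Simple bounds and second order complexity

## 1. Introduction

We study the problem

$$\min_{x\in X} f(x),\qquad X=\{x\in R^n\mid l_i\le x_i\le u_i,\ i=1,\dots,m\},\tag{1.1}$$

where $f$ is smooth and possibly nonconvex, and $-\infty\le l_i<u_i\le+\infty$. The first $m$ variables are called bounded and the others free. The case $m=0$ is unconstrained optimization.

The basic trust region method [2] draws little information from a trial step. Several refinements try to draw more. Gould, Sainvitu and Toint [3] use a filter of past gradients to rescue rejected steps, and Sainvitu and Toint [4] carry this over to simple bounds. Bastin et al. [5] choose the radius by testing the new model at the previous iterate. Lu and Chen [1] combine the filter with this retrospective test, prove convergence, and observe savings in experiments. Their work raises the question of how large such savings can be.

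The retrospective test suggests where to look. Let $\varphi_k$ be the quadratic Taylor model at $x_k$, and let $x_{k+1}=x_k+s_k$. Up to terms of order $\|s_k\|^4$, the errors measured by the basic ratio and by the retrospective ratio are

$$f(x_{k+1})-\varphi_k(x_{k+1})=\tfrac16D^3f(x_k)[s_k]^3,\qquad f(x_k)-\varphi_{k+1}(x_k)=-\tfrac16D^3f(x_k)[s_k]^3 .$$

An error that harms a step in one direction therefore helps a step in the opposite direction. A bound may forbid that opposite step. We show that this changes the order of the worst-case complexity.

**DEFINITION 1.1** A point $x\in X$ is $\varepsilon$-critical if $\|x-P_X(x-\nabla f(x))\|\le\varepsilon$, where $P_X$ is the Euclidean projection onto $X$.

**DEFINITION 1.2** Let $p\ge3$. A problem (1.1) with initial point $x_0\in X$ belongs to $\mathcal F_p$ if $f\in C^{p+1}(R^n)$,

$$f(x_0)-\inf_Xf\le1,\qquad\text{and}\qquad\|D^jf(x)\|\le1\quad(x\in X,\ 3\le j\le p+1).$$

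**DEFINITION 1.3** A second order method is given $X,x_0,p,\varepsilon$. It chooses points of $R^n$ one at a time and receives $(f,\nabla f,\nabla^2f)$ at each. Every point is a measurable function of the earlier answers and, for a randomized method, of a random seed. The cost is the index of the first $\varepsilon$-critical point chosen. We write $N_p(m,\varepsilon)$ for the least worst-case cost of a deterministic method on the problems of $\mathcal F_p$ with at most $m$ bounded variables and arbitrary $n$.

This definition allows every radius rule, every filter and unlimited memory. It does not count arithmetic.

Cubic regularization needs $O(\varepsilon^{-3/2})$ evaluations without constraints [6] and with convex constraints [7]. Methods that evaluate $p$ derivatives need $O(\varepsilon^{-1-1/p})$ evaluations [8], and inexpensive constraints do not change this order [9]. Carmon et al. [10] prove matching lower bounds. Their hard functions for the order $\varepsilon^{-3/2}$ have fourth derivatives of size $\varepsilon^{-1/2}$. On $\mathcal F_p$ their construction gives only $\Omega(\varepsilon^{-1-1/p})$. Box constrained problems in a fixed dimension are studied in [21].

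Smoothness beyond the order of the evaluated derivatives is better understood for first order methods. Without constraints it lowers the exponent from $2$ to $5/3$ [11], and this is sharp [12, 13]. With convex constraints, deterministic first order methods need $\Omega(\varepsilon^{-2})$ evaluations even for quadratic objectives [14]. That is the closest result to ours, but it says nothing about second order methods, which learn a quadratic in one evaluation. For second order methods, a gain from extra smoothness is known on unconstrained convex problems [15].

In this paper we prove that, for fixed $p\ge3$ and small $\varepsilon$,

$$c_p\,\min\{m,\varepsilon^{-1}\}^{\frac12-\frac1p}\,\varepsilon^{-1-\frac1p}\ \le\ N_p(m,\varepsilon)\ \le\ C\min\{(m+1)^{1/5}\varepsilon^{-7/5},\ \varepsilon^{-3/2}\}.\tag{1.2}$$

The upper bound holds for all $m\ge0$, and the lower bound for $m$ above an absolute constant. In particular,

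$$N_p(m,\varepsilon)=\Theta(\varepsilon^{-3/2})\ \text{ if } m\ge1/\varepsilon,\qquad N_p(m,\varepsilon)=o(\varepsilon^{-3/2})\ \text{ if } m=o(\varepsilon^{-1/2}).$$

With more bounds, we also obtain $\Omega(\varepsilon^{-3/2})$ for deterministic methods on cubic polynomials, and for randomized methods on $\mathcal F_p$.

Several of our tools have precedents. Two-sided steps under third order smoothness occur in [11]. Reusing a derivative over many steps is the idea of [16], and difference approximations of tensors are reused in [17]. Resisting oracles and chain functions come from [18, 10]. Hiding a signal from adaptive queries in Gaussian noise follows [19].

Section 2 states the algorithm. Sections 3 and 4 prove the upper bound. Sections 5 and 6 prove the lower bounds for deterministic and randomized methods. Section 7 lists what remains open.

## 2. Algorithm

We write $g=\nabla f$. The symbol $\|\cdot\|$ denotes the Euclidean norm and the norms it induces on multilinear forms. Let $e_i$ be the coordinate vectors, $\mathcal Y$ the subspace of the free variables, and $Q$ the orthogonal projector onto $\mathcal Y$.

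The algorithm works in cycles. Each cycle measures the third derivative along $m$ directions. The unmeasured part acts only on $\mathcal Y$, where every step can be reversed. If that part spoils a trial step, the algorithm keeps its radius and searches along longer steps of both signs.

**Algorithm TSTR (Two-sided trust region algorithm)**

**Step 0.** (Initialization) Set $x=x_0$ and

$$\delta=((m+1)^2\varepsilon)^{2/5},\qquad\Delta=\frac{\delta}{\sqrt{60}\,(m+1)},\qquad\alpha=\frac{\varepsilon}{6\Delta},\qquad J=\lfloor\delta/\Delta\rfloor .$$

**Step 1.** (Starting a cycle) Set $\bar x=x$, $H=\nabla^2f(\bar x)$ and $W=I+\delta^{-2}HQH$. Define $\|s\|_W=(s^TWs)^{1/2}$ and $\|r\|_*=(r^TW^{-1}r)^{1/2}$. Let $\Pi$ be the $W$-orthogonal projector onto $\mathcal Y$.

For $i\le m$ put $d_i=e_i-\Pi e_i$. Choose $t_i\ne0$ with $\bar x+t_id_i\in X$ and $|t_i|\le\delta/(2m\|d_i\|^2)$. Define

$$H_i=\frac{\nabla^2f(\bar x+t_id_i)-H}{t_i},\qquad B(s)=\sum_{i\le m}s_iH_i,$$

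$$c(s)=s^TB(s)s+s^TB(s)\Pi s+(\Pi s)^TB(s)\Pi s .$$

**Step 2.** (Step calculation) Let $\varphi(s)=f(x)+g(x)^Ts+\frac12s^T\nabla^2f(x)s+\frac16c(s)$. Compute a step $s$ for the subproblem

$$\min\ \varphi(s)+\tfrac\alpha2\|s\|_W^2\qquad\text{s.t.}\quad x+s\in X,\quad\|s\|_W\le\Delta.\tag{2.1}$$

Go to Step 3 if $\|s\|_W=\Delta$, and to Step 4 otherwise.

**Step 3.** (Boundary step) Compute $\rho=\dfrac{f(x)-f(x+s)}{f(x)-\varphi(s)}$.

Case 1: If $\rho\ge\frac12$, set $x:=x+s$. Go to Step 1 if this cycle has accepted $J$ steps, and to Step 2 otherwise.

Case 2: If $\rho<\frac12$, set $v=v'=\Pi s/\Delta$ and go to Step 5.

**Step 4.** (Interior step) Compute $r=g(x+s)-\nabla\varphi(s)$.

Case 1: If $\|r\|_*\le\alpha\Delta$, put $a=W^{-1}r-\alpha s$ and stop at $x^*=x+s-\delta^{-2}QHa$.

Case 2: Otherwise set $v=\Pi s/\Delta$ and $v'=\Pi W^{-1}r/\|r\|_*$, and go to Step 5.

**Step 5.** (Two-sided search) Let $x$ be a point of least $f$ among

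$$\bar x+t\sqrt\delta\,y,\qquad t\in\{\pm1,\pm2\},\quad y\in\{v',\ \tfrac12(v+v'),\ \tfrac12(v-v')\}.$$

Go to Step 1.

The bounded coordinates of $d_i$ are those of $e_i$, so a small $t_i$ of suitable sign exists. All evaluation points are feasible.

## 3. Basic Assumptions And Lemmas

The analysis of the algorithm uses the following assumptions.

**A1** $f\in C^4$, and $\|D^3f\|\le1$, $\|D^4f\|\le1$ on $X$.

**A2** The gap $D=f(x_0)-\inf_Xf$ is finite.

**A3** $(m+1)^2\varepsilon\le1$.

**A4** The step $s$ is feasible for (2.1) and satisfies $\varphi(s)+\frac\alpha2\|s\|_W^2\le f(x)$. If $\|s\|_W<\Delta$, then $-\nabla\varphi(s)-\alpha Ws$ lies in the normal cone $N_X(x+s)$.

A global solution of (2.1) satisfies A4. By A3 and Step 0,

$$\sqrt\varepsilon\le\delta\le1,\qquad\alpha/\Delta=10\sqrt\delta,\qquad\delta/2\le J\Delta\le\delta,\qquad J\le8(m+1).\tag{3.1}$$

Moreover,

$$\|s\|_W^2=\|s\|^2+\delta^{-2}\|QHs\|^2,\qquad\|\Pi s\|\le\|\Pi s\|_W\le\|s\|_W.\tag{3.2}$$

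Hence the points $x$ and $x+s$ of Step 2 lie within distance $\delta$ of $\bar x$. We write $T=D^3f(\bar x)$. The first lemma identifies the main part of the model error.

**LEMMA 3.1** Under A1–A4, every trial step satisfies

$$\big|f(x+s)-\varphi(s)-\tfrac16T[\Pi s]^3\big|\le\tfrac13\delta\Delta^3,\tag{3.3}$$

$$\big|(g(x+s)-\nabla\varphi(s))^Ty-\tfrac12T[\Pi s,\Pi s,\Pi y]\big|\le\delta\Delta^2\|y\|_W\qquad(y\in R^n).\tag{3.4}$$

**PROOF** By A1, $\|H_i-T[d_i]\|\le\frac12|t_i|\|d_i\|^2\le\delta/(4m)$. For every $y$ we have $y-\Pi y=\sum_{i\le m}y_id_i$, so

$$\|B(y)-T[y-\Pi y]\|\le\tfrac14\delta\|y\|.$$

The symmetry of $T$ gives

$$T[s]^3-T[\Pi s]^3=T[s-\Pi s,s,s]+T[s-\Pi s,s,\Pi s]+T[s-\Pi s,\Pi s,\Pi s].$$

Thus $E(s)=c(s)-T[s]^3+T[\Pi s]^3$ is the diagonal of a trilinear form whose norm with respect to $\|\cdot\|_W$ is at most $\delta$. Consequently $|E(s)|\le\delta\Delta^3$ and $|\nabla E(s)^Ty|\le3\delta\Delta^2\|y\|_W$.

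On the segment $[x,x+s]$ we have $\|D^3f-T\|\le\delta$. So the quadratic Taylor polynomial at $x$ plus $\frac16T[s]^3$ has error at most $\delta\Delta^3/6$ in value and $\delta\Delta^2/2$ in gradient. Adding one sixth of the bounds on $E$ gives (3.3) and (3.4). □

**LEMMA 3.2** Under A1–A4, the point $x^*$ of Step 4 is $\varepsilon$-critical.

**PROOF** We have $\|a\|_W\le\|r\|_*+\alpha\Delta\le\varepsilon/3$. Put $y=\delta^{-2}QHa\in\mathcal Y$ and $\nu=-\nabla\varphi(s)-\alpha Ws$. Then

$$g(x+s)+\nu=r-\alpha Ws=Wa=a+Hy .$$

By (3.1) and (3.2), $\|y\|\le\|a\|_W/\delta\le\delta$. The segment from $x+s$ to $x^*=x+s-y$ therefore lies within $2\delta$ of $\bar x$, and

$$\|g(x^*)-g(x+s)+Hy\|\le2\delta\|y\|\le2\|a\|_W .$$

It follows that $\|g(x^*)+\nu\|\le3\|a\|_W\le\varepsilon$.

The points $x^*$ and $x+s$ have the same bounded coordinates, so $\nu\in N_X(x^*)$ by A4. Hence $x^*=P_X(x^*+\nu)$. Since $P_X$ is nonexpansive, $x^*$ is $\varepsilon$-critical. □

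The next lemma shows that a failure of the model leads to a large decrease.

**LEMMA 3.3** Under A1–A4, the point $x$ chosen in Step 5 satisfies $f(x)\le f(\bar x)-\delta^2/2$.

**PROOF** The three directions of Step 5 lie in $\mathcal Y$ and have $W$-norm at most 1. We first show that one of them satisfies

$$|T[y]^3|\ge6\sqrt\delta.\tag{3.5}$$

In Case 2 of Step 3, A4 gives $f(x+s)-\varphi(s)>\frac12(f(x)-\varphi(s))\ge\alpha\Delta^2/4$. By (3.3) and (3.1),

$$T[v']^3\ge\frac{3\alpha}{2\Delta}-2\delta\ge13\sqrt\delta .$$

In Case 2 of Step 4, apply (3.4) to the vector $W^{-1}r/\|r\|_*$. This gives $T[v,v,v']\ge2\alpha/\Delta-2\delta\ge18\sqrt\delta$. Now (3.5) follows from

$$6T[v,v,v']=8T[\tfrac12(v+v')]^3-8T[\tfrac12(v-v')]^3-2T[v']^3 .$$

Fix a direction $y$ satisfying (3.5). By (3.2), $|y^THy|\le\|y\|\|QHy\|\le\delta/2$. Therefore

$$f(\bar x+t\sqrt\delta y)-f(\bar x)\le o(t)+\tfrac14\delta^2t^2+\tfrac1{24}\delta^2t^4,$$

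where $o(t)=c_1t+c_3t^3$ is odd and $|c_3|\ge\delta^2$.

If $|o(1)|\ge\delta^2$, one of $t=\pm1$ gives the required decrease. Otherwise $o(2)=2o(1)+6c_3$ has absolute value at least $4\delta^2$, and one of $t=\pm2$ gives it. □

## 4. First Order Complexity

**THEOREM 4.1** Under A1–A4, Algorithm TSTR stops at an $\varepsilon$-critical point after at most

$$21(m+1)+1008\,D\,(m+1)^{1/5}\varepsilon^{-7/5}$$

evaluations.

**PROOF** Each accepted step decreases $f$ by at least $\alpha\Delta^2/4=\varepsilon\Delta/24$. A cycle with $J$ accepted steps thus decreases $f$ by at least $\varepsilon\delta/48$. By Lemma 3.3, a cycle ending in Step 5 decreases $f$ by at least $\delta^2/2\ge\varepsilon\delta/48$. So there are at most $1+48D/(\varepsilon\delta)$ cycles. By Lemma 3.2, the last one ends at an $\varepsilon$-critical point.

A cycle uses at most $1+m+J+12\le21(m+1)$ evaluations, including the one at $x^*$ in the last cycle. Substituting the value of $\delta$ completes the proof. □

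**THEOREM 4.2** The upper bound in (1.2) holds for all $p\ge3$, $m\ge0$ and $0<\varepsilon\le1$, with an absolute constant $C$.

**PROOF** We recall the argument for cubic regularization [6, 7]. Let $s$ minimize the quadratic Taylor model plus $\frac13\|s\|^3$ over $X-x$. Then

$$f(x+s)\le f(x)-\tfrac16\|s\|^3,\qquad\operatorname{dist}(-g(x+s),N_X(x+s))\le\tfrac32\|s\|^2 .$$

This gives $N_p(m,\varepsilon)\le2+12\varepsilon^{-3/2}$. If A3 fails, $\varepsilon^{-3/2}$ is the smaller term in (1.2). If A3 holds, we also apply Theorem 4.1 with $D\le1$. □

## 5. Lower Bounds For Deterministic Methods

From now on all bounds are nonnegativity constraints and $x_0=0$. The components of $x-P_X(x-g)$ are then $\min(x_i,g_i)$ for bounded variables and $g_i$ for free variables. We put

$$\lambda=10^{-4},\qquad\theta=\lambda^2/2 .$$

The letters $c,C$ denote positive absolute constants, and $c_p,C_p$ denote constants depending only on $p$. Their values may change from line to line. A function is *flat* at a point if its value, gradient and Hessian vanish there.

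For $t\ge0$, the quantity $|\min(t,g_i)|$ is nondecreasing in $t$. This gives the following scaling rule.

**LEMMA 5.1** Let $h\ge\varepsilon/\theta$ and

$$f(x)=\frac{\varepsilon h}{\theta}F(x/h).\tag{5.1}$$

If $x$ is $\varepsilon$-critical for $f$, then $x/h$ is $\theta$-critical for $F$.

**PROOF** Put $\zeta=x/h$. Then $\nabla f(x)=(\varepsilon/\theta)\nabla F(\zeta)$. For a bounded variable,

$$\min(x_i,\partial_if)=\frac\varepsilon\theta\min\Big(\frac{h\theta}{\varepsilon}\zeta_i,\ \partial_iF\Big),$$

and $h\theta/\varepsilon\ge1$. □

We now build a cubic polynomial. Split $\xi\in R^{2kb}$ into blocks $\xi^1,\dots,\xi^{2k}\in R^b$. Call $\sigma\in[-1,1]^b$ *admissible* if at least $b/4$ of its entries equal 1. Given admissible $\sigma^1,\dots,\sigma^{2k}$, put

$$w_j=\frac1{\sqrt b}\sum_i\xi^j_i,\qquad z_j=\frac1{\sqrt b}\sum_i\sigma^j_i\xi^j_i\qquad(1\le j\le2k),$$

and set $z_0=1$, $z_{2k+1}=0$. The linear maps $\xi\mapsto(w_j)_{j=1}^{2k}$ and $\xi\mapsto(z_j)_{j=1}^{2k}$ have norm at most 1.

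If $\xi\ge0$, then $|z_j|\le w_j$. This is the role of the bounds: a known cubic in $w$ can confine an unknown cubic in $z$.

For $0\le\beta\le\frac12$ define

$$V(w)=3w^3-\tfrac52w^2+\tfrac34w,\qquad G_\beta(\xi)=\frac13\sum_{j=0}^{2k}(z_j+z_{j+1})^3+\frac\beta3\sum_{j=k+1}^{2k}z_j^3,$$

$$\Phi_\beta(\xi)=\tfrac\lambda2\|\xi\|^2+\sum_{j=1}^{2k}V(w_j)-G_\beta(\xi).$$

Checking a discriminant gives the first inequality below. The estimate $|s+t|^3\le4|s|^3+4|t|^3$ gives the second.

$$V'(w)\ge\frac{(1+w)^2}{40}\quad(w\in R),\qquad3|G_\beta(\xi)|\le4+\frac{17}2\sum_jw_j^3\quad(\xi\ge0).\tag{5.2}$$

Since $V(w)-\frac{17}6w^3$ is bounded below for $w\ge0$, we have $\Phi_\beta\ge-Ck$ on the orthant. Also $\Phi_\beta(0)=-\frac13$ and $\|D^3\Phi_\beta\|\le C$.

**LEMMA 5.2** If $\xi\ge0$ is $\lambda^2$-critical for $\Phi_\beta$, then $z_j\ge0.98$ for $1\le j\le2k$.

**PROOF** Fix $j$. Put $w=w_j$, $a=V'(w)>0$, and

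$$\gamma=\partial G_\beta/\partial z_j\ \ge\ (z_{j-1}+z_j)^2+(z_j+z_{j+1})^2\ \ge\ 0.$$

The $j$th block of $\nabla\Phi_\beta$ is $\lambda\xi^j-r$, where $r_i=(\gamma\sigma_i^j-a)/\sqrt b$. Componentwise, $\min(\lambda\xi^j,\lambda\xi^j-r)=\lambda\xi^j-r_+$, where $r_+$ is the positive part. Since $\lambda\le1$, criticality gives

$$\|\lambda\xi^j-r_+\|\le\lambda^2.\tag{5.3}$$

By admissibility and (5.3),

$$\tfrac14(\gamma-a)\le b^{-1/2}\sum_i(r_i)_+\le\lambda w+\lambda^2\le\lambda(1+w).\tag{5.4}$$

If $r_i>0$, then $\gamma\ge\gamma\sigma_i^j>a$. By (5.2) and (5.4),

$$1-\sigma^j_i<\frac{\gamma-a}{\gamma}\le\frac{4\lambda(1+w)}a\le\frac{160\lambda}{1+w}.$$

Using (5.3) and (5.4) again,

$$\lambda(w_j-z_j)\le b^{-1/2}\sum_i(1-\sigma^j_i)(r_i)_++2\lambda^2\le162\lambda^2 .$$

Thus $z_j\ge w_j-0.02$ for every $1\le j\le2k$.

We finish by induction, starting from $z_0=1$. Suppose that $z_{j-1}\ge0.98$ and $w=w_j\le1$. Since $z_{j+1}\ge-0.02$,

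$$\gamma-a\ge(0.96+w)^2+(w-0.04)_+^2-V'(w).$$

The right side is concave in $w$. It equals $0.1716$ at $0$ and $0.0132$ at $1$. But (5.4) gives $\gamma-a\le8\lambda=0.0008$, a contradiction. Hence $w_j>1$ and $z_j\ge0.98$. □

Next we show that an adversary can make each evaluation reveal only one vector $\sigma^j$.

**LEMMA 5.3** Let $b=2k$, and let $\xi_1,\dots,\xi_k\in R^{2kb}$ be presented one at a time. One can choose an admissible $\sigma^t$ after seeing $\xi_t$, and admissible $\sigma^{k+1},\dots,\sigma^{2k}$ after seeing $\xi_k$, so that $z_j(\xi_t)=0$ whenever $j\ge t$. Every summand of $G_\beta$ is then either flat at $\xi_t$ or determined by $\sigma^1,\dots,\sigma^t$.

**PROOF** We need $\sigma^j$ to be orthogonal to the $j$th blocks of $\xi_1,\dots,\xi_{\min(j,k)}$. These are at most $k$ homogeneous equations. Their solutions in $[-1,1]^b$ form a nonempty polytope. A vertex of it has at least $b-k=b/2$ entries equal to $\pm1$, so the vertex or its negative is admissible.

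At $\xi_t$, each summand with index $j\ge t$ is a multiple of the cube of a vanishing linear form, and hence is flat. The other summands involve only $z_0,\dots,z_t$. □

**THEOREM 5.4** For all sufficiently small $\varepsilon$ there is $n=O(\varepsilon^{-3})$ with the following property. For every deterministic second order method there is a cubic polynomial on $X=R^n_+$ on which the cost exceeds $c\,\varepsilon^{-3/2}$. This problem belongs to $\mathcal F_p$ for all $p\ge3$.

**PROOF** Use (5.1) with $F=\Phi_0$, $b=2k$ and $h=K\sqrt\varepsilon$. For a large absolute constant $K$, we have $h\ge\varepsilon/\theta$ and $\|D^3f\|\le C/(\theta K^2)\le1$. All higher derivatives vanish. The gap is at most $Ck\varepsilon^{3/2}$, which is at most 1 for $k=\lfloor c\varepsilon^{-3/2}\rfloor$. The dimension is $n=4k^2$.

Apply Lemma 5.3 to the first $k$ points of the method, divided by $h$. Each answer is determined when it must be given, so the method produces the same points on the completed function. All of them have $z_{2k}=0$. By Lemmas 5.1 and 5.2, none is $\varepsilon$-critical. □

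This example has more bounds than evaluations. To reduce their number, we use the same bounded variables for many short chains in turn. This requires a cutoff.

Fix an even $C^\infty$ function $\chi:R\to[0,1]$ with $\chi=1$ on $[-1,1]$, $\chi=0$ outside $(-4,4)$, and $-1\le t\chi'(t)\le0$. It exists because $\ln4>1$. Put

$$\tilde V(w)=\int_0^wV'(t)\chi\Big(\frac t{4k}\Big)dt,\qquad\Psi(\xi)=\tfrac\lambda2\|\xi\|^2+\sum_j\tilde V(w_j),\qquad\tilde G_\beta(\xi)=\chi\Big(\frac{\|\xi\|}k\Big)G_\beta(\xi).$$

Then $\tilde V'\ge0$, and $\tilde V=V$ on $[-4k,4k]$. On the ball $\|\xi\|\le4k$ we have $\|D^jG_\beta\|\le Ck^{3-j}$, and each derivative of a cutoff contributes a factor of order $1/k$. Hence, on the whole space,

$$\|D^j\tilde G_\beta\|\le C_pk^{3-j}\quad(0\le j\le p+1),\qquad\|D^j\Psi\|\le C_pk^{3-j}\quad(2\le j\le p+1).\tag{5.5}$$

**LEMMA 5.5** There is an absolute constant $k_0$ such that the following holds for $k\ge k_0$, $0\le\omega\le1$ and $0\le\beta\le\frac12$. The function $\Psi-\omega\tilde G_\beta$ is at least $-Ck$ on the orthant. Each of its $\lambda^2$-critical points satisfies

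$$\|\xi\|^2+\sum_jw_j^3\le Ck<k^2.\tag{5.6}$$

If $\omega=1$, such a point also satisfies $z_j\ge0.98$ for $1\le j\le2k$.

**PROOF** Let $\xi\ge0$, and let $\mathbf g$ be the gradient at $\xi$. If $\|\xi\|\ge4k$, the function is nonnegative and $\mathbf g\ge\lambda\xi$ componentwise. Then $\|\min(\xi,\mathbf g)\|\ge4k\lambda>\lambda^2$.

We may therefore assume $\|\xi\|<4k$. Then $w_j<4k$ and $\tilde V(w_j)=V(w_j)$, and the lower bound follows from (5.2).

Put $t=\|\xi\|/k$ and $\Sigma=\sum_j(1+w_j^2)$. Euler's identity gives $\xi^T\nabla G_\beta=3G_\beta-(1+z_1)^2$. Hence

$$\xi^T\nabla\tilde G_\beta\le(3\chi(t)+t\chi'(t))\,G_\beta\le3|G_\beta|.$$

By (5.2),

$$\xi^T\mathbf g\ge\lambda\|\xi\|^2+\tfrac12\sum_jw_j^3-5\Sigma .$$

Since $|G_\beta|\le Ck\Sigma$, we also have $\|\mathbf g\|\le\|\xi\|+C\Sigma$. At a $\lambda^2$-critical point,

$$\xi^T\mathbf g=\min(\xi,\mathbf g)^T\max(\xi,\mathbf g)\le\lambda^2(\|\xi\|+\|\mathbf g\|)\le2\|\xi\|+C\Sigma .$$

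The last two displays and Young's inequality give (5.6) for large $k$.

If $\omega=1$, the function equals $\Phi_\beta$ near $\xi$, and Lemma 5.2 applies. □

Take $b=2k$ and $S$ families of admissible vectors. They define functions $\tilde G^1_\beta,\dots,\tilde G^S_\beta$ of the same variables $\xi$. Add free variables $y\in R^{(k+1)S}$. For orthonormal vectors $v_1,\dots,v_S$, put $\tau_s=v_s^Ty/k$.

Fix three $C^\infty$ functions of one variable, each with bounded derivatives of every positive order.

1. $A$ has values in $[0,1]$, with $A=0$ on $(-\infty,2]$ and $A=1$ on $[3,\infty)$.
2. $U$ is nondecreasing, with $U=0$ on $[-1,1]$, $U'=1$ on $(-\infty,-2]\cup[2,3]$, and $U'=0$ on $[4,\infty)$.
3. $\psi=(1+\tanh)/4$.

Define

$$\Gamma_s=A(\tau_s)+\sum_{l<s}(1-A(\tau_l)),\qquad\omega_s=\chi(12\Gamma_s),$$

$$F(\xi,y)=\Psi(\xi)-\sum_{s=1}^S\omega_s\,\tilde G^s_{\psi(\tau_s)}(\xi)-Kk\sum_{s=1}^SU(\tau_s).\tag{5.7}$$

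The second half of chain $s$ pushes $\tau_s$ upward. As $\tau_s$ passes from 2 to 3, chain $s$ is switched off and chain $s+1$ is switched on.

**LEMMA 5.6** Let $k\ge k_0$. For a suitable absolute constant $K$, the function (5.7) has the following properties.

(i) $\|D^jF\|\le C_pk^{3-j}$ everywhere, for $2\le j\le p+1$.

(ii) $F(0)-\inf_{\xi\ge0,\,y}F\le CkS$.

(iii) No $\lambda^2$-critical point has $\tau_S=0$.

**PROOF** The support of $\omega_s$ lies in $\{\Gamma_s\le\frac13\}$, and $\Gamma_s+\Gamma_{s'}\ge1$ for $s\ne s'$. So near any point at most one $\omega_s$ is nonzero.

A nonnegative $C^2$ function $\phi$ on $R$ satisfies $\phi'^2\le2\phi\sup|\phi''|$. Applying this to $A$ and $1-A$ gives $\|\nabla_\tau\Gamma_s\|^2\le C\Gamma_s$. The higher derivatives of $\Gamma_s$ in $\tau$ are diagonal and bounded. Therefore $\|D_y^j\omega_s\|\le C_pk^{-j}$, independently of $S$. The function $\tilde G^s_\beta$ is affine in $\beta$, so (5.5) and the product rule give (i).

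For fixed $y$, the function $F(\cdot,y)$ is, up to a constant, one of those in Lemma 5.5. Since $F(0)=-\frac13$ and $U$ is bounded above, (ii) follows.

For (iii), suppose that $(\xi,y)$ is $\lambda^2$-critical and $\tau_S=0$. Then (5.6) holds, and

$$|\partial F/\partial\tau_l|=k\,|v_l^T\nabla_yF|\le k\lambda^2\qquad(1\le l\le S).\tag{5.8}$$

By (5.2) and (5.6), the derivative in $\tau_l$ of the middle term of (5.7) has absolute value at most $C_1k$. Here $C_1$ is absolute and does not depend on $K$. Take $K=C_1+1$. Then (5.8) excludes $U'(\tau_l)=1$, so every $\tau_l$ lies in $(-2,2)\cup(3,\infty)$.

Let $s$ be the first index with $|\tau_s|<2$. It exists because $\tau_S=0$. Near $y$ we have $\Gamma_s=0$ and $\omega_s=1$. By Lemma 5.5, all the values $z_1,\dots,z_{2k}$ of chain $s$ are at least $0.98$. Hence

$$\partial F/\partial\tau_s\le-\tfrac13(0.98)^3\,\psi'(2)\,k<-k/200 .$$

This contradicts (5.8). □

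**THEOREM 5.7** Let $p\ge3$, $m\ge4k_0^2$, and let $\varepsilon$ be sufficiently small in terms of $p$. Then

$$N_p(m,\varepsilon)\ge c_p\min\{m,\varepsilon^{-1}\}^{\frac12-\frac1p}\,\varepsilon^{-1-\frac1p}.$$

The hard problems have only nonnegativity constraints, and they also satisfy $\|\nabla^2f\|\le1$ on $R^n$. In particular, $N_p(m,\varepsilon)=\Theta(\varepsilon^{-3/2})$ for $m\ge1/\varepsilon$.

**PROOF** Let $K_p=\max\{1,C_p\}/\theta$, with $C_p$ from Lemma 5.6(i). Set

$$k=\Big\lfloor\min\big\{\tfrac12\sqrt m,\ (K_p\varepsilon)^{-1/2}\big\}\Big\rfloor,\qquad d=(K_p\varepsilon k^2)^{1/p},\qquad h=d/k .$$

Then $k\ge k_0$, $d\le1$, and $h\ge d^p/k\ge\varepsilon/\theta$. Define $f$ by (5.1) and (5.7). There are $4k^2\le m$ bounded variables. For $2\le j\le p+1$,

$$\|D^jf\|\le K_p\varepsilon h^{1-j}k^{3-j}=K_p\varepsilon k^2d^{1-j}=d^{p+1-j}\le1 .$$

The gap is at most $C\varepsilon dS$. So the problem belongs to $\mathcal F_p$ for $S=\lfloor c/(\varepsilon d)\rfloor$, and $S\ge1$ for small $\varepsilon$.

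Given a deterministic method, divide its first $kS$ points into $S$ consecutive groups of $k$. During group $s$, choose the vectors of chain $s$ by Lemma 5.3, applied to the scaled $\xi$-parts of that group. At the end of the group, choose a unit vector $v_s$ orthogonal to $v_1,\dots,v_{s-1}$ and to the $y$-parts of all points so far. The dimension $(k+1)S$ allows this.

We check that every answer is determined when it must be given. At the $t$th point of group $s$, we have $\tau_l=0$ for all $l\ge s$. The terms of (5.7) behave as follows near this point.

- The functions $A(\tau_l)$ and $U(\tau_l)$ vanish for $l\ge s$.
- The weights $\omega_l$ vanish for $l>s$, and $\omega_s$ depends only on $\tau_1,\dots,\tau_{s-1}$.
- The terms with index $l<s$ are already fixed.
- In chain $s$, every summand is flat or is determined by the first $t$ vectors of that chain. All summands multiplied by $\psi(\tau_s)$ are flat. Flatness is preserved under multiplication by smooth functions.

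Thus the method produces the same $kS$ points on the completed function. They all have $\tau_S=0$. By Lemmas 5.1 and 5.6, none is $\varepsilon$-critical. Finally,

$$kS\ge c_p\,k^{1-2/p}\,\varepsilon^{-1-1/p},$$

which is the stated bound. The last assertion follows with Theorem 4.2. □

## 6. Lower Bound For Randomized Methods

The adversary of Section 5 needs exact orthogonality. Against a randomized method, even a tiny value of $z_j$ could expose $\sigma^j$ through the Hessian. We hide these tiny values by adding a small random cubic form.

Fix $k\ge k_0$ and $\eta>0$. Let $n=2kb$, where $b$ will tend to infinity. Choose the entries of $\sigma^1,\dots,\sigma^{2k}$ as independent uniform signs. In this section $v_j\in R^n$ denotes the unit vector with $z_j=v_j^T\xi$, and $v_{2k+1}=0$.

Let $Z\in(R^n)^{\otimes3}$ have independent $N(0,\eta^2/n)$ entries, independent of the signs. Put

$$a_j=v_j+v_{j+1},\qquad M=\frac13\sum_{j=1}^{2k}a_j^{\otimes3},\qquad Y=M+Z,$$

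$$F(\xi)=\Psi(\xi)-\chi\Big(\frac{\|\xi\|}k\Big)\Big(\tfrac13(1+z_1)^3+Y[\xi]^3\Big).\tag{6.1}$$

Thus $F=\Psi-\tilde G_0-\chi(\|\xi\|/k)Z[\xi]^3$.

Let a method choose $\xi_1,\dots,\xi_k$. By the Gram–Schmidt process, form orthonormal vectors $q_t$ with $\xi_t\in\operatorname{span}(q_1,\dots,q_t)$. If $\xi_t$ already lies in the earlier span, choose $q_t$ by a fixed measurable rule.

Let $P_t$ be the orthogonal projector onto the complement of $q_1,\dots,q_t$, with $P_0=I$. Define

$$E_t=P_{t-1}^{\otimes3}-P_t^{\otimes3},\qquad Y_t=E_tY .$$

The $E_t$ are mutually orthogonal projectors for the Frobenius inner product. The form $Y[P_t\xi]^3$ is flat at $\xi_t$. So the answer at $\xi_t$ is a fixed function of $\xi_t$, $\sigma^1$ and $Y_1+\dots+Y_t$.

Let $\mathcal G_t$ be the $\sigma$-algebra generated by the seed, all the signs, and $Y_1,\dots,Y_t$. Orthogonal components of an isotropic Gaussian vector are independent. By induction on $t$, the true law $\mathbb P$ therefore satisfies

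$$Y_t\mid\mathcal G_{t-1}\ \sim\ N\big(E_tM,\ (\eta^2/n)E_t\big).$$

Define a reference law $\mathbb P_0$ by the same recursion, with $M$ replaced at time $t$ by

$$M_t=\frac13\sum_{1\le j<t}a_j^{\otimes3}.$$

The answers are computed from $\xi_t$, $\sigma^1$ and $Y_1+\dots+Y_t$ as before. Under $\mathbb P_0$, the first $t-1$ answers involve only $\sigma^1,\dots,\sigma^{t-1}$. Hence $q_t$ is independent of $(\sigma^j)_{j\ge t}$, and

$$\mathbb E_0(q_t^Tv_j)^2\le1/b,\qquad\mathbb E_0(q_t^Ta_j)^2\le1/b\qquad(j\ge t).\tag{6.2}$$

The next lemma says that $\mathbb P$ is contiguous to $\mathbb P_0$ in Le Cam's sense [20, Chapter 6].

**LEMMA 6.1** Fix $k$, $\eta$, and an arbitrary method for each $b$. Let $0\le t\le k$, and let $\mathcal A_b\in\mathcal G_t$ satisfy $\mathbb P_0(\mathcal A_b)\to0$ as $b\to\infty$. Then $\mathbb P(\mathcal A_b)\to0$.

**PROOF** The two laws agree on $\mathcal G_0$. Assume the claim for $t-1$, and put

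$$\Lambda=\frac n{\eta^2}\,\|E_t(M-M_t)\|_F^2 .$$

This variable is $\mathcal G_{t-1}$-measurable. Since $\|a_j\|^2\le2$,

$$\|E_ta_j^{\otimes3}\|_F^2=\|P_{t-1}a_j\|^6-\|P_ta_j\|^6\le12\,(q_t^Ta_j)^2 .$$

The tensor $M-M_t$ contains only indices $j\ge t$. By (6.2) and the Cauchy–Schwarz inequality, $\mathbb E_0\Lambda\le11k^3/\eta^2$. This bound does not depend on $b$.

Given $\mathcal G_{t-1}$, the likelihood ratio of the two Gaussian laws of $Y_t$ has second moment $e^\Lambda$ under the reference law. Let $\pi_0$ be the conditional probability of $\mathcal A_b$ computed from the reference Gaussian law. Then

$$\mathbb P(\mathcal A_b\mid\mathcal G_{t-1})\le(\pi_0e^\Lambda)^{1/2}.$$

Put $\mu_b=\mathbb P_0(\mathcal A_b)+1/b$ and

$$\mathcal B_b=\{\pi_0>\mu_b^{1/2}\}\cup\{e^\Lambda>\mu_b^{-1/4}\}\in\mathcal G_{t-1}.$$

Markov's inequality gives $\mathbb P_0(\mathcal B_b)\to0$. By the induction hypothesis, $\mathbb P(\mathcal B_b)\to0$. Finally, $\mathbb P(\mathcal A_b)\le\mathbb P(\mathcal B_b)+\mu_b^{1/8}\to0$. □

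**THEOREM 6.2** Let $p\ge3$, and let $\varepsilon$ be sufficiently small in terms of $p$. There is a dimension $n=n(p,\varepsilon)$ with the following property. For every randomized second order method there is a problem in $\mathcal F_p$ with $X=R_+^n$ on which the cost exceeds $c_p\,\varepsilon^{-3/2}$ with probability at least $0.99$.

**PROOF** Call an instance (6.1) good if all $\sigma^j$ are admissible and $\|Z\|\le16\eta$. The first condition has probability tending to 1, by the law of large numbers.

For the second, take a $\frac14$-net of the unit sphere with at most $9^n$ points. The norm $\|Z\|$ is at most four times the largest absolute value of $Z$ on triples from the net. Hence

$$\mathbb P(\|Z\|>16\eta)\le2\cdot9^{3n}e^{-8n}\to0 .$$

Choose $\eta\le1$, depending only on $k$, so small that on good instances the function $\chi(\|\xi\|/k)Z[\xi]^3$ has absolute value at most 1 and gradient norm at most $\theta$. By Lemma 5.5 and (5.5), a good $F$ has gap at most $Ck$ and satisfies $\|D^jF\|\le C_pk^{3-j}$ for $3\le j\le p+1$.

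Use (5.1) with $h=K_p\sqrt\varepsilon$ and $k=\lfloor c_p\varepsilon^{-3/2}\rfloor$, choosing first $K_p$ large and then $c_p$ small. The gap of $f$ is then at most 1. For small $\varepsilon$ we have $k\ge k_0$, $h\ge\varepsilon/\theta$ and $kh\ge1$. Thus

$$\|D^jf\|\le\frac{C_p}{\theta K_p^2}(kh)^{3-j}\le1\qquad(3\le j\le p+1).$$

So every good instance gives a problem in $\mathcal F_p$.

Suppose that, on a good instance, one of the first $k$ points $x_t=h\xi_t$ is $\varepsilon$-critical. By Lemma 5.1, $\xi_t$ is $\theta$-critical for $F$. Since $2\theta=\lambda^2$, it is $\lambda^2$-critical for $\Psi-\tilde G_0$. Lemma 5.5 gives $\|\xi_t\|<k$ and $v_{2k}^T\xi_t\ge0.98$. Therefore the event

$$\mathcal A_b=\Big\{\sum_{t=1}^k(q_t^Tv_{2k})^2\ge\frac1{4k^2}\Big\}$$

occurs. By (6.2), $\mathbb P_0(\mathcal A_b)\le4k^3/b$. Lemma 6.1 gives $\mathbb P(\mathcal A_b)\to0$.

This holds for every sequence of methods, so the convergence is uniform over methods. Fix $b$ such that $\mathbb P(\mathcal A_b)\le1/200$ for all methods and good instances have probability at least $\frac12$. By averaging, every method has a good instance on which its probability of success within $k$ evaluations is at most $1/100$. □

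## 7. Conclusion and perspectives

On the classes $\mathcal F_p$, simple bounds change the order of the evaluation complexity of second order methods. With $o(\varepsilon^{-1/2})$ bounded variables, the order $\varepsilon^{-3/2}$ can be improved, however many free variables there are. With $1/\varepsilon$ bounded variables, no deterministic method improves it. In particular, no retrospective radius rule, filter or nonmonotone strategy does so. Intermediate orders also occur: for $p=3$ and $m=\lceil\varepsilon^{-\gamma}\rceil$ with $0<\gamma<\frac12$, (1.2) places the exponent between $\frac43+\frac\gamma6$ and $\frac75+\frac\gamma5$.

Several questions remain.

- The number of bounds at which $\varepsilon^{-3/2}$ becomes optimal is located only between the orders $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$. We do not claim that the exponent $7/5$ is optimal for small $m$.
- Theorem 6.2 gives no explicit bound on the dimension.
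- The lower bounds concern the projected gradient and any larger criticality measure. Weaker measures are not covered.
- Algorithm TSTR uses known derivative bounds and a cubic model. We have not bounded its arithmetic cost or tested it numerically.
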